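\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{How many shock elections can confirmation bias cause?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gallo and Langtry showed that confirmation bias can hand an election to a candidate who loses both before and after social learning. We ask how often the winner can change. Suppose that, before links are cut, each voter's neighbourhood has the same mix of beliefs as society. Shocks are then impossible if the strength of the bias, $q$, is at most $1/2$, and arbitrarily many are possible for every $q\in(1/2,1)$. Firm majorities, whose members' beliefs are at least a fixed $\delta$ from indifference, are much more stable. The largest number of reversals between firm majorities, over all population sizes, is of order $1/(1-q)$ as $q\to1$. The largest margin compatible with an even number $k$ of them is $\rho^{-k}$ up to a factor of two, where $\rho=(1+2\delta)/(1-2\delta)$. On unrestricted symmetric networks it is of order $1/k$. The key step is a sharp inequality for DeGroot learning: in a reversible network with self-weights of at least $1/2$, an agent who switches $k$ times between firm positions has influence at most $\rho^{-k}$.
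\end{abstract}

\newpage
\begin{quote}
\footnotesize
\emph{Our government rests in public opinion. Whoever can change public opinion, can change the government, practically just so much.}
\begin{flushright}
A. Lincoln, speech in Chicago, December 10th, 1856.
\end{flushright}
\end{quote}

A society that learns slowly may vote many times before it has finished learning. \citet{GL} study voters who stop listening to anyone whose initial belief is far from their own, and put the freed weight on themselves. They show that this confirmation bias can create a \emph{shock election}: the Left wins at the outset and in the long run, but the Right wins in between. Their result concerns one such episode. Since learning can be arbitrarily slow, there is time for many more. Can the majority keep swinging back and forth?

This paper answers the question for \emph{representative} networks, in which each voter's neighbourhood mirrors society before any link is cut. Any segregation of beliefs in such a network is due to the bias. If only the name of the winner matters, there is a sharp threshold. A bias of strength $q\le\frac12$ causes no shocks, while any $q\in(\frac12,1)$ can cause as many as we like, all of them landslides. Those landslides are delivered by voters who are almost indifferent. We therefore count reversals between \emph{firm} majorities, made up of voters whose beliefs are at least a fixed distance $\delta$ from $\frac12$. Write $\rho=(1+2\delta)/(1-2\delta)$.

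Our first main result concerns individuals, and needs no representativeness. In any reversible network with self-weights of at least $\frac12$, an agent who moves $k$ times from one firm position to the other has influence at most $\rho^{-k}$. For instance, an agent whose belief travels $k$ times between $\frac13$ and $\frac23$ has influence at most $2^{-k}$. The bound is the best possible for every $k$ and $\delta$, and it does not involve the speed of learning.

We then determine what repeated shocks cost in a representative network. First, they cost votes. With $k$ firm reversals, the narrowest margin is at most $\rho^{-k}$, and for even $k$ this is attained up to a factor of $1+2\delta$. Second, they require strong bias. For fixed $\delta$, the largest possible number of firm reversals is of order $1/(1-q)$ as $q\to1$, however large the electorate is allowed to be.

These results separate confirmation bias from segregation that is built into the network. On unrestricted symmetric networks the best margin is of order $1/k$. With $\delta=\frac16$, ten firm shocks can occur among 81 voters who live in separate communities. To produce them by confirmation bias in a representative network takes more than a million voters.

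\textbf{Literature review.} The paper draws on three bodies of work.

\textbf{Social learning and voting.} The learning rule is that of \citet{DeGroot}. \citet{GJ} show that homophily can temporarily reverse a majority vote, and \citet[Proposition 2]{GL} obtain a reversal from confirmation bias. Both establish that a shock can happen. We know of no earlier result on how many can happen, or with what margins.

\textbf{Bounded confidence and averaging systems.} In the model of \citet{HK}, where links are revised every period, the order of opinions is preserved. We use the analogous fact for links that are cut only once. \citet{Chazelle} and \citet{CK} bound the total movement in averaging systems through the $s$-energy. Their bounds allow the network to change over time, but depend on the number of agents and on a lower bound for the link weights. Ours are for a fixed network and allow arbitrarily weak links.

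\textbf{Markov chains and martingales.} \citet{NPZ} prove that $\sum_j\sup_tP^t_{ij}\le 2e\max\{1,\log(1/s_i)\}$ for a reversible chain $P$ with stationary distribution $s$. Behind such estimates lies the representation of reversible chains by martingales due to \citet{Rota}, which we also use. Combining it with martingale transforms, as in \citet{Stein} and with the constants of \citet{Burkholder}, bounds the total movement of agent $i$'s belief by a multiple of $\log(e/s_i)$. Sharp logarithmic inequalities of this kind for martingales are in \citet{BO}. So the logarithmic order in our Theorem \ref{thm:mind} is within reach of known tools. What is new there is the exact bound, whose base $\rho$ diverges as $\delta\to\frac12$ although a swing never has length above one. We prove it by Burkholder's method of special concave functions. The bound resembles the upcrossing inequality of \citet{Dubins}, but that inequality does not apply directly: Rota's martingale follows a random walk through the network, whereas we follow one fixed agent.

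\section{Model}

\paragraph{Learning with confirmation bias.} We use the model of \citet{GL}. There are $n$ agents with initial beliefs $x_{i0}\in[0,1]$, and a row-stochastic, strongly connected, aperiodic network $T$. The strength of confirmation bias is $q\in[0,1)$. Put
\[
r=1-q,\qquad N_i=\{j:|x_{j0}-x_{i0}|\le r\}.
\]
For $j\ne i$, let $T^*_{ij}=T_{ij}$ if $j\in N_i$ and $T^*_{ij}=0$ otherwise. The rest of row $i$ goes to $T^*_{ii}$. Beliefs at date $t$ are $x_t=(T^*)^tx_0$. We do not require $T^*$ to be connected. The \emph{influence} vector $s$ is the probability vector with $sT=s$, and $T$ is \emph{reversible} if $s_iT_{ij}=s_jT_{ji}$ for all $i,j$.

\paragraph{Elections.} At each date, agents with beliefs below $\frac12$ vote Left, those above $\frac12$ vote Right, and the rest toss a coin. An electorate is \emph{Left-leaning} if more agents start below $\frac12$ than above it and the mean initial belief is below $\frac12$. A win for the Right in such an electorate is a \emph{shock election}.\footnote{Under Assumption \ref{ass:rep} the mean belief never changes, so the Left also wins in the long run whenever there is a consensus.}

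Fix $\delta\in(0,\frac12)$ and write
\[
a=\tfrac12-\delta,\qquad b=\tfrac12+\delta,\qquad \rho=b/a .
\]
An agent \emph{firmly supports} the Left if her belief is at most $a$, and the Right if it is at least $b$.

\begin{defn}
An agent \emph{changes her mind $k$ times} if there are dates $t_0<\dots<t_k$ at which she firmly supports the two candidates alternately.
\end{defn}

\begin{defn}
There are \emph{$k$ firm reversals with margin $\epsilon>0$} if there are dates $t_0<\dots<t_k$ at which the two candidates alternately have at least $(1+\epsilon)n/2$ firm supporters. When no margin is mentioned, any $\epsilon>0$ is allowed.
\end{defn}

A firm shock, preceded and followed by firm wins for the Left, accounts for two reversals.

\paragraph{Representative networks.} Let $f_z$ be the fraction of agents with initial belief $z$. Our results on elections use the following assumption, except in Section \ref{sec:seg}.

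\begin{ass}\label{ass:rep}
There is $\eta\in(0,1]$ such that $\sum_{j:\,x_{j0}=z}T_{ij}=\eta f_z$ for every agent $i$ and every $z\neq x_{i0}$.
\end{ass}

Under this assumption, agents who start with the same belief always agree, by induction on $t$, and
\begin{equation}\label{eq:rule}
x_{i,t+1}=x_{it}+\frac{\eta}{n}\sum_{j\in N_i}(x_{jt}-x_{it}).
\end{equation}

\paragraph{Discussion.} \citet{GL} assume a common self-weight $\phi\ge1/n$, and zero covariance between an agent's weights on others and their initial beliefs. Assumption \ref{ass:rep} asks more of neighbourhoods. It follows, with $\eta=n(1-\phi)/(n-1)$, if that covariance is zero for every function of the initial beliefs. It holds in their worked example, where $T_{ij}=1/n$. Unlike them, we allow any number of distinct initial beliefs.

We call an electorate a \emph{benchmark electorate} if $T_{ij}=1/n$ for all $i,j$, it is Left-leaning, and it reaches a consensus under $T^*$. Without bias, such an electorate votes unanimously for the Left from date 1 onwards.

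\section{How often an agent can change her mind}

An influential agent moves her neighbours more than they move her, so she should be hard to pull back and forth. The following result gives the exact trade-off. Its hypotheses are those of Theorem 1 in \citet{GL}.

\begin{thm}\label{thm:mind}
Suppose $T$ is reversible and $T_{jj}\ge\frac12$ for all $j$. For any $q$ and any initial beliefs, an agent $i$ who changes her mind $k\ge1$ times has
\[
s_i\le\rho^{-k}.
\]
Conversely, for every $\sigma\in(0,\rho^{-k})$ there are such a network and initial beliefs for which, at $q=0$, an agent with influence $\sigma$ changes her mind $k$ times.
\end{thm}

To see where the bound comes from, take $\delta=\frac16$ and four agents with beliefs $\frac13,1,0,1$ and influences in the ratio $1:1:2:4$. Link the first agent to the others by successively much weaker links. She then pools her belief with theirs one at a time, and it moves from $\frac13$ to about $\frac23$, then $\frac13$, then $\frac23$. Each newcomer has to move everyone already in the pool, so each swing doubles the pool's influence. The theorem says that no reversible network with these self-weights does better.

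Neither hypothesis can simply be dropped. Two agents who nearly swap their beliefs each period can change their minds arbitrarily often, with influence $\frac12$ each. For reversibility, consider the directed cycle $T_{jj}=T_{j,j+1}=\frac12$, with $q=0$ and $x_{j0}=\frac12+\frac12\cos(2\pi j/n)$. Agent $n$ has belief $\frac12+\frac12\cos^t(\pi/n)\cos(\pi t/n)$. Her influence is $1/n$, yet she changes her mind a number of times proportional to $n$.

\section{Repeated shock elections}

Section \ref{sec:bare} counts changes of winner with no firmness requirement. Sections \ref{sec:margin} and \ref{sec:bias} give the margins and the bias that firm reversals require. Section \ref{sec:seg} compares these with segregated networks.

\subsection{A threshold}\label{sec:bare}

\begin{prop}\label{prop:threshold}
(i) If Assumption \ref{ass:rep} holds and $q\le\frac12$, a Left-leaning electorate has no shock election.

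(ii) For every $q\in(\frac12,1)$, every $k$ and every $\epsilon<1$, there is a benchmark electorate in which the candidates win alternately at $k+1$ dates, each time with at least $(1+\epsilon)n/2$ votes.
\end{prop}

When $q\le\frac12$, a voter at the centre hears everybody and moves straight towards the mean. Nobody on her left can overtake her. When $q>\frac12$, there is room for extremists whom the centre hears only through intermediaries, and their views can arrive from alternate sides at different speeds. In our construction the centre barely moves, which is why we now turn to firm majorities.

\subsection{Margins}\label{sec:margin}

\begin{thm}\label{thm:margin}
(i) Suppose Assumption \ref{ass:rep} holds. For any $q$, if there are $k\geq1$ firm reversals with margin $\epsilon$, then
\[
\epsilon\le\rho^{-k}\qquad\text{and}\qquad n\ge\rho^k .
\]
(ii) For every even $k\ge2$ and all $q$ sufficiently close to 1, there is a benchmark electorate with $k$ firm reversals with margin $\rho^{-k}/(1+2\delta)$.
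\end{thm}

In a representative network, voters never overtake one another. Every reversal must therefore be carried by the same block of central voters, whose share of the population is at least $\epsilon$. We apply a version of Theorem \ref{thm:mind} for groups to this block. Self-weights may now be as small as $1/n$, but the proof shows that the interval structure of the surviving links can replace the condition on self-weights at no loss.

\subsection{The strength of the bias}\label{sec:bias}

Theorem \ref{thm:margin} leaves open whether a fixed bias can cause unboundedly many firm reversals, with ever thinner margins in ever larger electorates. It cannot. Let $K_\delta(q)$ be the supremum of the number of firm reversals at bias $q$, over all $n$, all initial beliefs and all networks satisfying Assumption \ref{ass:rep}.

\begin{thm}\label{thm:bias}
For every $q\in[0,1)$,
\[
\frac{a}{1-q}-4\ \le\ K_\delta(q)\ \le\ \frac4\delta\log\Big(1+\frac8\delta\Big)\Big\lceil\frac1{1-q}\Big\rceil+\frac{10}{\delta^2}.
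\]
The lower bound already holds for benchmark electorates.
\end{thm}

The political spectrum splits into about $1/(1-q)$ camps, within each of which everyone listens to everyone. A camp may be vastly larger than the others, but the proof shows that its excess size does not help it to swing the centre repeatedly. We discount large camps until the discounted population is at most exponential in the number of camps, and then bound the number of swings by a multiple of the logarithm of that population.

\subsection{Confirmation bias and segregated networks}\label{sec:seg}

A single shock can come from confirmation bias or from a network that was segregated to begin with. Repeated shocks distinguish the two.

\begin{prop}\label{prop:seg}
(i) If $T$ is symmetric then, for any $q$, $k\ge1$ firm reversals with margin $\epsilon$ require $\epsilon\le1/((\rho-1)k)$.

(ii) For every even $k\ge2$ and every integer $R>\rho$, there is a Left-leaning electorate of $n=(R+1)k+1$ voters, on a symmetric network with self-weights of at least $\frac12$, that has $k$ firm reversals with margin $1/n$ at $q=0$.
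\end{prop}

In a segregated network each reversal can be decided by a different community, so nobody needs to swing repeatedly. This also shows that Assumption \ref{ass:rep} cannot be dropped from Theorems \ref{thm:margin} and \ref{thm:bias}.

\section{Conclusion}

In a representative network, confirmation bias above one half can change the winner any number of times, but it rarely does so by firm majorities. The best margin shrinks geometrically in the number of firm reversals, and their greatest number grows in proportion to $1/(1-q)$. These are worst-case results, and our examples use groups of very different sizes. We have not removed the factor $1+2\delta$ in Theorem \ref{thm:margin}, or found the right dependence on $\delta$ in Theorem \ref{thm:bias}. It would also be useful to know what survives when neighbourhoods are only approximately representative.

\begin{thebibliography}{99}
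\bibitem[Ba\~nuelos and Os\c{e}kowski(2013)]{BO} R. Ba\~nuelos and A. Os\c{e}kowski. On Astala's theorem for martingales and Fourier multipliers. arXiv:1306.3659, 2013.
\bibitem[Burkholder(1984)]{Burkholder} D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Annals of Probability}, 12:647--702, 1984.
\bibitem[Chazelle(2010)]{Chazelle} B. Chazelle. The total $s$-energy of a multiagent system. arXiv:1004.1447, 2010.
\bibitem[Chazelle and Karntikoon(2024)]{CK} B. Chazelle and K. Karntikoon. The $s$-energy and its applications. arXiv:2410.22341, 2024.
\bibitem[DeGroot(1974)]{DeGroot} M. H. DeGroot. Reaching a consensus. \emph{Journal of the American Statistical Association}, 69:118--121, 1974.
\bibitem[Dubins(1962)]{Dubins} L. E. Dubins. Rises and upcrossings of nonnegative martingales. \emph{Illinois Journal of Mathematics}, 6:226--241, 1962.
\bibitem[Gallo and Langtry(2020)]{GL} E. Gallo and A. Langtry. Social networks, confirmation bias and shock elections. arXiv:2011.00520, 2020.
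\bibitem[Golub and Jackson(2012)]{GJ} B. Golub and M. O. Jackson. How homophily affects the speed of learning and best-response dynamics. \emph{Quarterly Journal of Economics}, 127:1287--1338, 2012.
\bibitem[Hegselmann and Krause(2002)]{HK} R. Hegselmann and U. Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. \emph{Journal of Artificial Societies and Social Simulation}, 5(3), 2002.
\bibitem[Norris et al.(2014)]{NPZ} J. Norris, Y. Peres, and A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.
\bibitem[Rota(1962)]{Rota} G.-C. Rota. An ``Alternierende Verfahren'' for general positive operators. \emph{Bulletin of the American Mathematical Society}, 68:95--102, 1962.
\bibitem[Stein(1970)]{Stein} E. M. Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press, 1970.
\end{thebibliography}

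\appendix
\numberwithin{equation}{section}
\numberwithin{lem}{section}
\numberwithin{defn}{section}

\section{Proofs}

Logarithms are natural, and $0\log0=0$. The \emph{matrix of} \eqref{eq:rule} is the symmetric stochastic matrix whose $(i,j)$ entry, for $j\neq i$, is $\eta/n$ if $j\in N_i$ and zero otherwise.

\begin{defn}
Let $s$ be a positive probability vector. A stochastic matrix $P$ is a \emph{meeting matrix for $s$} if there are numbers $w(i,c)\ge0$, with $c$ in a finite set of ``meetings'', such that
\[
\sum_cw(i,c)=s_i,\qquad s_iP_{ij}=\sum_c\frac{w(i,c)\,w(j,c)}{w(c)},\qquad\text{where }w(c)=\sum_iw(i,c).
\]
Meetings with $w(c)=0$ are discarded.
\end{defn}

It is enough to check the second identity for $i\ne j$, because both sides sum over $j$ to $s_i$.

\paragraph{Four lemmas.} The first three give the group version of Theorem \ref{thm:mind}. The fourth identifies the group that decides elections.

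\begin{lem}\label{lem:meet}
(i) If $T$ is reversible with $T_{jj}\ge\frac12$ for all $j$, then $T^*$ is a meeting matrix for $s$. (ii) The matrix of \eqref{eq:rule} is a meeting matrix for the uniform vector.
\end{lem}

\begin{proof}
(i) Links are cut in pairs, so $s_iT^*_{ij}=s_jT^*_{ji}$. Also $T^*_{ii}\ge\frac12$. For each pair $c=\{i,j\}$ take $w(i,c)=w(j,c)=2s_iT^*_{ij}$, and give each $i$ a meeting of her own with weight $s_i(2T^*_{ii}-1)$.

(ii) Give each voter a meeting of her own with weight $(1-\eta)/n$. If all pairs are linked, add one meeting with all weights $\eta/n$, and we are done.

Otherwise, imagine that voter $j$ enters a room at time $x_{j0}$ and leaves at time $x_{j0}+r$. Number these events $e=1,\dots,2n$ in order, with entries before exits in case of ties. Two voters are linked exactly when they are in the room together at some stage. After event $e$, let $L_e$ voters have left and $Y_e$ be yet to enter, with $(L_0,Y_0)=(0,n)$. The room never holds everyone, so $\alpha_e=L_e/(L_e+Y_e)$ is well defined. It increases weakly from 0 to 1. Put $p_e=\alpha_e-\alpha_{e-1}$.

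Let $u_e(j)=1$ if $j$ is in the room both before and after event $e$. For the voter who moves at $e$, let $u_e(j)=n_e$, where $n_e$ is $n$ minus the number of voters just described. For everyone else let $u_e(j)=0$. Thus $\sum_ju_e(j)=n$. At an entry, $\alpha_{e-1}=L_e/n_e$ and $\alpha_e=L_e/(n_e-1)$. At an exit, $1-\alpha_{e-1}=Y_e/(n_e-1)$ and $1-\alpha_e=Y_e/n_e$. Hence
\[
p_en_e=\alpha_e\ \text{ at an entry},\qquad p_en_e=1-\alpha_{e-1}\ \text{ at an exit}.
\]
If $j$ enters at $e'$ and leaves at $e''$, it follows that
\[
\sum_ep_eu_e(j)=\alpha_{e'}+(\alpha_{e''-1}-\alpha_{e'})+(1-\alpha_{e''-1})=1 .
\]
For linked $i\ne j$, the same calculation with $e'$ the later entry and $e''$ the earlier exit gives $\sum_ep_eu_e(i)u_e(j)=1$. For unlinked voters this sum is zero. Now take $w(j,e)=\eta p_eu_e(j)/n$, so that $w(e)=\eta p_e$. Each voter has total weight $1/n$, and each linked pair receives $\eta/n^2$, as required.
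\end{proof}

Put $\gamma=1/(ab)$. The tangents to $\Lambda(y)=\log\frac{y}{1-y}$ at $a$ and $b$ are
\[
\Lambda_a(y)=-\log\rho+\gamma(y-a),\qquad \Lambda_b(y)=\log\rho+\gamma(y-b).
\]

\begin{lem}\label{lem:pot}
There is a concave function $D$ on $[0,1]^2$ such that, with $U(m,y)=D(m,1-y)$:
\begin{itemize}
\item[(a)] $m\Lambda_b(y)\le D(m,y)-U(m,y)\le m\Lambda_a(y)$;
\item[(b)] $D(m,y)\ge m\log b+m\Lambda_b(y)$ whenever $1-y\ge bm$;
\item[(c)] $D(m,y)\le m\log(a/m)+m(y-a)/a$.
\end{itemize}
\end{lem}

\begin{proof}
We use the following fact, which is seen by restricting to segments. A continuous function on a rectangle is concave if it is $C^1$ in the interior and concave on each side of a straight line.

\textbf{Step 1: an auxiliary function.} Let
\[
G(m,y)=\begin{cases}
m\log(y/m)&\text{if }y\ge am,\\[2pt]
m\log a+\dfrac{y-am}{a}-\dfrac{\gamma}{4a}(y-am)^2&\text{if }y\le am,
\end{cases}
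\]
with $G(0,y)=0$. Both pieces are concave. On $y=am$ they have the same value and the same gradient $(\log a-1,\,1/a)$. So $G$ is concave.

The function $G-\gamma my$ is also concave on $[0,1]\times[0,a]$. On the first piece its Hessian has diagonal entries $-1/m$ and $-m/y^2$, and determinant
\[
y^{-2}-(y^{-1}-\gamma)^2=\gamma(2/y-\gamma)>0,
\]
because $\gamma y\le1/b<2$. On the second piece it equals $-\frac{\gamma}{4a}(y+am)^2$ plus a linear function.

\textbf{Step 2: the function $D$.} Let $\psi$ equal $\Lambda_a$ on $[0,a]$, $\Lambda$ on $[a,b]$, and $\Lambda_b$ on $[b,1]$. Then $\psi$ is $C^1$ and $\psi(1-y)=-\psi(y)$. Since $\psi'\le\gamma$, we have $\Lambda_b\le\psi\le\Lambda_a$. Define
\[
D(m,y)=\begin{cases}G(m,y)&\text{if }y\le b,\\ G(m,1-y)+m\psi(y)&\text{if }y\ge a.\end{cases}
\]
For $a\le y\le b$ both expressions equal $m\log(y/m)$. So $D$ is well defined, and $C^1$ in the interior. It is concave for $y\le b$. For $y\ge b$ it equals $G(m,1-y)-\gamma m(1-y)$ plus a multiple of $m$, which is concave by Step 1. Hence $D$ is concave.

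\textbf{Step 3: the inequalities.} For $y\ge a$ we have $U(m,y)=G(m,1-y)$, so $D-U=m\psi$. Both sides change sign under $y\mapsto1-y$, so this holds everywhere. This gives (a). Inequality (c) says that $D(m,\cdot)$ lies below its tangent at $a$.

For (b), first let $y\ge a$ and $1-y\ge bm$. By (a),
\[
D-m\Lambda_b\ge U=m\log\frac{1-y}{m}\ge m\log b .
\]
On $[0,1]\times[0,a]$ the function $D-m\Lambda_b-m\log b$ is concave by Step 1, so it suffices to check the four corners. It vanishes at $m=0$, and the corner $(1,a)$ has just been covered. At $(1,0)$ it equals
\[
\Big(\log a-1-\frac1{4b}\Big)-\Big(\log\rho-\frac1a\Big)-\log b=\rho-2\log\rho-\frac1{4b}\ge2-2\log2-\frac12>0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:group}
Let $P$ be a meeting matrix for $s$, let $x_0\in[0,1]^n$, and let $x_t=P^tx_0$. Let $S$ be a non-empty set of agents and $\sigma=\sum_{i\in S}s_i$. Suppose that at dates $t_0<\dots<t_k$, with $k\geq1$, the two candidates alternately have the firm support of every member of $S$. Then $\sigma\le\rho^{-k}$.
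\end{lem}

\begin{proof}
Keeping $P$ fixed, restart at $t_0$ and replace $x$ by $1-x$ if necessary. We may then assume that $t_0=0$ and $x_{i0}\le a$ on $S$. Let $\bar x_t=\sigma^{-1}\sum_{i\in S}s_ix_{it}$.

\textbf{Step 1: half-steps.} Give agents the probabilities $s_i$ and meetings the probabilities $w(c)$. The averaging operators
\[
(Ag)(c)=\sum_j\frac{w(j,c)}{w(c)}\,g(j),\qquad (A^*h)(i)=\sum_c\frac{w(i,c)}{s_i}\,h(c)
\]
are adjoint, preserve expectations, and satisfy $A^*A=P$. Let $A_t=\cdots AA^*A$ have $t$ alternating factors, so that $A_t^*A_t=P^t$. Put $m_t=A_t\mathbf 1_S$ and $y_t=A_tx_0$. For a function $\Phi$ on $[0,1]^2$ write $\av{\Phi}_t=\sigma^{-1}\mathbb E\,\Phi(m_t,y_t)$. Then
\[
\av{m}_t=1,\qquad \av{my}_t=\bar x_t ,
\]
and $\av{\Phi}_t$ is weakly increasing in $t$ for concave $\Phi$, by Jensen's inequality. Moreover $1-y_t\ge bm_t$, since this holds at $t=0$ and is preserved by averaging.

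\textbf{Step 2: one swing.} We have $a\ge1-\bar x_{t_1}=\av{m(1-y)}_{t_1}\ge b\av{m^2}_{t_1}\ge b\sigma$. This proves the case $k=1$.

\textbf{Step 3: several swings.} Let $k\ge2$. Since $\Lambda_a$ and $\Lambda_b$ are affine and increasing, Lemma \ref{lem:pot}(a) gives
\begin{align*}
\av{D}_{t_l}-\av{U}_{t_l}&\ge\Lambda_b(\bar x_{t_l})\ge\log\rho&&\text{for odd }l,\\
\av{U}_{t_l}-\av{D}_{t_l}&\ge-\Lambda_a(\bar x_{t_l})\ge\log\rho&&\text{for even }l.
\end{align*}
By (b), $\av{D}_{t_1}\ge\log b+\log\rho$. Both $\av D_t$ and $\av U_t$ are weakly increasing, and switching from one to the other at each of $t_2,\dots,t_{k-1}$ gains $\log\rho$. For even $k$ we obtain, using (c) and then Jensen's inequality,
\[
\log b+(k-1)\log\rho\le\av{D}_{t_k}\le\log a+\av{-m\log m}_{t_k}+\frac{\bar x_{t_k}-a}{a}\le\log a-\log\sigma .
\]
For odd $k$ the same chain holds with $U$ in place of $D$ and $b-\bar x_{t_k}$ in place of $\bar x_{t_k}-a$. In both cases $k\log\rho\le-\log\sigma$.
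\end{proof}

\begin{lem}\label{lem:order}
Under \eqref{eq:rule}, $x_{i0}\le x_{j0}$ implies $x_{it}\le x_{jt}$ for all $t$. This remains true if we add an observer, who updates by \eqref{eq:rule} but is not one of the $n$ voters and is heard by nobody.
\end{lem}

\begin{proof}
For a voter $h$, let $g(i,h)=h$ if $h\in N_i$ and $g(i,h)=i$ otherwise. Then
\[
x_{i,t+1}=(1-\eta)x_{it}+\frac\eta n\sum_{h=1}^nx_{g(i,h),t}.
\]
By induction on $t$, it suffices to show that $x_{i0}\le x_{j0}$ implies $x_{g(i,h),0}\le x_{g(j,h),0}$. This is clear if $h$ lies in both or neither of $N_i$ and $N_j$. If $h\in N_i\setminus N_j$, then $x_{h0}\le x_{j0}+r$, so $x_{h0}<x_{j0}-r$. If $h\in N_j\setminus N_i$, then likewise $x_{h0}>x_{i0}+r$.
\end{proof}

\paragraph{Opening links in turn.} All our examples use one device. A society depends on parameters $c_1,\dots,c_k\ge0$, and the quantities of interest at any fixed date are continuous in them. Suppose that, whenever $c_1,\dots,c_l$ are small and positive and the rest are zero, a finite list $\mathcal I_l$ of strict inequalities holds at all large dates. Choose $c_1$, then a date $t_1\geq 1$ at which $\mathcal I_1$ holds, then $c_2$ so small that $\mathcal I_1$ still holds at $t_1$, then $t_2>t_1$, and so on. This gives arbitrarily small positive parameters for which $\mathcal I_l$ holds at $t_l$ for every $l$. These inequalities survive any further small perturbation. In particular, we can make population shares rational, and so obtain a finite electorate.

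\paragraph{Proof of Theorem \ref{thm:mind}.} The bound follows from Lemmas \ref{lem:meet}(i) and \ref{lem:group} with $S=\{i\}$.

For the converse, let $\lambda=\sigma^{-1/k}>\rho$. Agent 0 has $s_0=\sigma$ and initial belief $1/(1+\lambda)<a$. Agent $l\in\{1,\dots,k\}$ has $s_l=\sigma(\lambda^l-\lambda^{l-1})$, and initial belief 1 if $l$ is odd and 0 if $l$ is even. By induction, the $s$-weighted mean belief of agents $0,\dots,l$ is $\lambda/(1+\lambda)>b$ for odd $l$ and $1/(1+\lambda)<a$ for even $l$. Put $T_{0l}=c_l/s_0$ and $T_{l0}=c_l/s_l$, with all remaining weight on self-links. If exactly $c_1,\dots,c_l$ are positive, and they are small, agent 0's belief converges to that mean. Now open the links in turn. \hfill\qed

\paragraph{Proof of Proposition \ref{prop:threshold}.} (i) Let $\mu<\frac12$ be the mean belief, which \eqref{eq:rule} preserves. An observer who starts at $\frac12$ hears everyone. Her belief at $t\ge1$ is therefore $\mu+(1-\eta)^t(\frac12-\mu)<\frac12$. By Lemma \ref{lem:order}, all voters who start at or below $\frac12$ vote Left at every $t\ge1$. They form a strict majority.\footnote{As in \citet{GL}, shock elections are counted at dates $t\ge1$.}

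(ii) We may take $k\geq2$ even. Choose $0<d_1<\dots<d_k<\min\{r,\frac12-r\}$. For each $j$, place \emph{intermediaries} with share $c_j$ at each of $\frac12\pm d_j$. Place \emph{extremists} with share $\zeta\kappa_j/(r+d_j)$ at $\frac12+(-1)^{j+1}(r+d_j)$, where $\kappa_1=1$ and $\kappa_j=2$ for $j\geq2$. The remaining voters form the \emph{centre}, at $\frac12$. The centre is linked to all intermediaries and to no extremists. Extremist group $j$ is linked to the intermediaries of index $l$ on its own side exactly when $l\ge j$, and to none on the other side.

Let $u_t(z)$ be the belief of the group that starts at $z$, so that
\[
u_{t+1}(z)=u_t(z)+\sum_{|z'-z|\le r}f_{z'}\big(u_t(z')-u_t(z)\big).
\]
This is a polynomial in the shares, defined also for groups of share zero. Let a dot denote the derivative in $\zeta$ at $\zeta=0$. At $\zeta=0$, symmetry gives $u_t(\frac12)=\frac12$ for all $t$.

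Suppose exactly $c_1,\dots,c_l$ are positive, and call the centre and these intermediaries the core. At $\zeta=0$, the core and the extremist groups $1,\dots,l$ converge geometrically to $\frac12$, and the other extremists do not move. On the core, $\dot u_t$ follows the core's own irreducible and aperiodic averaging rule, with the added term $\sum_{|z'-z|\le r}\dot f_{z'}(u_t(z')-u_t(z))$. This term decays geometrically, so $\dot u_t$ converges to a constant on the core. Differentiating $\sum_zf_zu_t(z)=\sum_zf_zz$ identifies the constant:
\[
\lim_{t\to\infty}\dot u_t(\tfrac12)=\lim_{t\to\infty}\sum_z\dot f_z\big(z-u_t(z)\big)=\sum_{j\le l}(-1)^{j+1}\kappa_j=(-1)^{l+1}.
\]
Opening the links in turn gives dates $t_1<\dots<t_k$ at which $\dot u_{t_l}(\frac12)$ has sign $(-1)^{l+1}$. For small $\zeta>0$, the centre then votes Right and Left alternately at these dates, and the mean belief is $\frac12-\zeta$. Its share exceeds $(1+\epsilon)/2$ if the parameters are small. Finally, move the centre's initial belief slightly below $\frac12$. This changes no link and makes the Left win at $t_0=0$. The network $T^*$ is connected, so this is a benchmark electorate. \hfill\qed

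\paragraph{Proof of Theorem \ref{thm:margin}.} (i) Order the voters by initial belief, and let $\nu=\lceil(1+\epsilon)n/2\rceil$. By Lemma \ref{lem:order}, the lowest $\nu$ voters firmly support the Left at each of its dates, and the highest $\nu$ firmly support the Right at each of its dates. These two sets share $2\nu-n\ge\max\{\epsilon n,1\}$ voters. Lemmas \ref{lem:meet}(ii) and \ref{lem:group} give $(2\nu-n)/n\le\rho^{-k}$.

(ii) \textbf{Step 1: a construction for any even $k\ge2$ with $(k+2)r\le a$.} Use the grid $\{0,r,\dots,Mr\}$, where $Mr<1\le(M+1)r$. Groups at distinct grid points are linked exactly when the points are adjacent. Let $z_0$ be the largest grid point not above $a$. For $1\le l\le k$ put
\[
z_l=(M-k-1+l)\,r\ \text{ for odd }l,\qquad z_l=(k+2-l)\,r\ \text{ for even }l .
\]
The odd-indexed points increase from $z_1\ge b+r$. The even-indexed points decrease from $z_2=kr\le z_0-2r$. No two of $0,Mr,z_0,\dots,z_k$ are adjacent.

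Give $z_0$ mass 1. Successively give $z_l$ the mass that makes the mean of $z_0,\dots,z_l$ equal to $b+r/2$ for odd $l$, and $a-r/2$ for even $l$. This mass is positive, because the target lies strictly between the previous mean and $z_l$. Let $B$ exceed the total mass so far on each side of $z_0$, and add masses at $0$ and $Mr$ to bring each side's total to $B$. The group at $z_0$ together with either side is then a majority with margin $1/(1+2B)$.

Next put mass $c_l$ on each empty grid point between $z_l$ and the nearest of $z_0,\dots,z_{l-1}$, and normalize masses to shares. Suppose exactly $c_1,\dots,c_l$ are positive, and they are small. Then the groups $z_0,\dots,z_l$ and the bridges between them form one component. Its beliefs converge to its mean, which is above $b$ for odd $l$ and below $a$ for even $l$. The other groups do not move. So the group at $z_0$ and all the original groups on the relevant side eventually give firm support to that side's candidate. The same is true for the Left at date 0.

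Open the links in turn, and then put a tiny mass on the remaining empty grid points. We obtain an electorate with $T_{ij}=1/n$ that reaches a consensus and has $k$ firm reversals with any prescribed margin below $1/(1+2B)$. It is a benchmark electorate if the mean before adding bridges is below $\frac12$ and the bridges are small enough.

\textbf{Step 2: the margin.} Fix $k$ and let $r\to0$. Then $z_0\to a$, and the other $z_l$ tend to 1 or 0. In the limit each new group multiplies the mass by $\rho$, so $z_0,\dots,z_k$ have total mass $\rho^k$ and mean $a$. Their masses to the right and left of $z_0$ thus tend to $a(\rho^k-1)$ and $b(\rho^k-1)$. Fix $B$ with $b\rho^k-b<B<b\rho^k-\frac12$. This $B$ is admissible for all small $r$. The overall mean tends to $(a+B)/(1+2B)<\frac12$, and $1/(1+2B)>\rho^{-k}/(2b)$. Since $2b=1+2\delta$, the result follows. \hfill\qed

\paragraph{Proof of Theorem \ref{thm:bias}.} For the lower bound we may assume $a/r\ge4$. Use Step 1 of the preceding proof with the largest even $k\le a/r-2$. As $B\to\infty$ the mean tends to $Mr/2<\frac12$, so a large $B$ gives a benchmark electorate with $k>a/r-4$ firm reversals.

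For the upper bound, let $P$ be the matrix of \eqref{eq:rule} and suppose there are $k$ firm reversals. As in the proof of Theorem \ref{thm:margin}(i), some voter $i$ changes her mind $k$ times. Put $J=\lceil1/r\rceil$ and $\theta=\delta/8$.

\textbf{Step 1: two estimates.} We claim that
\begin{equation}\label{eq:two}
(P^t)_{jh}\le\frac1{|N_j|}\quad(h\ne j),\qquad\qquad |x_{i,t+1}-x_{it}|\le\frac{3}{2\sqrt t}\quad(t\ge1).
\end{equation}
The columns of $P^t$ sum to one, so $(P^{t+1})_{jh}\le(1-\eta|N_j|/n)(P^t)_{jh}+\eta/n$. The first estimate follows by induction.

For the second, let $Q=2P-I$. If $j\ne h$ are linked, then
\[
(P^2)_{jh}=\frac\eta n\Big(2-\frac{\eta\,|N_j\cup N_h|}{n}\Big)\ge P_{jh}.
\]
So $Q^2=4(P^2-P)+I$ is non-negative off the diagonal. Its diagonal is non-negative because $Q$ is symmetric, and its rows sum to one. Hence $Q^2$ is stochastic, and $\|Q^l\|_\infty\le3$ for all $l\geq0$. Now $P^t=\sum_l\beta_t(l)Q^l$ with $\beta_t(l)=2^{-t}\binom tl$. Since $\beta_t$ is unimodal,
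\[
\sum_l|\beta_{t+1}(l)-\beta_t(l)|=\frac12\sum_l|\beta_t(l-1)-\beta_t(l)|=\max_l\beta_t(l)\le t^{-1/2}.
\]
Applying $P^{t+1}-P^t$ to $x_0-\frac12\mathbf 1$ proves the estimate.

\textbf{Step 2: discounting large camps.} Partition $[0,1]$ into $J$ intervals of length at most $r$. This divides the voters other than $i$, by initial belief, into at most $J$ non-empty camps $C_1,C_2,\dots$, which we list in increasing order of size. Let $C_0=\{i\}$ and $v^{(0)}=1$. For $l\geq 1$, let $v^{(l)}$ be the unique positive solution of
\begin{equation}\label{eq:v}
\sum_{l'<l}|C_{l'}|\,\big(v^{(l')}-v^{(l)}\big)_+=\theta\,|C_l|\,v^{(l)}.
\end{equation}
At the trial value $v^{(l-1)}$, the left side is $\theta|C_{l-1}|v^{(l-1)}$, or zero if $l=1$. This is at most the right side, so $v^{(l)}\le v^{(l-1)}$.

Put $v_j=v^{(l)}$ for $j\in C_l$. By \eqref{eq:v}, each camp multiplies the total weight so far by at most $1+1/\theta$. If $j\in C_l$, then $C_l\subseteq N_j$, and only earlier camps can have weights above $v_j$. So \eqref{eq:two} and \eqref{eq:v} give
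\begin{equation}\label{eq:weight}
W:=\sum_jv_j\le(1+1/\theta)^J,\qquad \sum_h(P^t)_{jh}(v_h-v_j)_+\le\theta v_j\quad\text{for all }j,t .
\end{equation}

\textbf{Step 3: two almost decreasing quantities.} The function $\Psi(m,y)=m(2\log m+y^2)$ is convex on $[0,\infty)\times[0,1]$, since its Hessian has positive diagonal and determinant $4-4y^2$. Put $m_{jt}=(P^t)_{ij}/v_j$ and
\[
E^+_t=\sum_jv_j\Psi(m_{jt},x_{jt}),\qquad E^-_t=\sum_jv_j\Psi(m_{jt},1-x_{jt}).
\]
We have $\sum_jv_jm_{jt}=1$ and $\sum_jv_jm_{jt}x_{jt}=x_{i,2t}$. Using Jensen's inequality for the last bound,
\begin{equation}\label{eq:E}
E_t^+-E_t^-=2x_{i,2t}-1,\qquad E_0^++E_0^-\le1,\qquad E_t^++E_t^-\ge-4\log W .
\end{equation}
We claim that
\begin{equation}\label{eq:almost}
E^\pm_{t'}\le E^\pm_t+4\theta\qquad\text{whenever }t'\ge t .
\end{equation}
Let $H=P^{t'-t}$ and fix $j$. For each $h$, put mass $H_{jh}v_h$ on the point $(m_{ht},x_{ht})$, and mass $H_{jh}(v_j-v_h)_+$ on $(0,x_{ht})$. The total mass is $\sum_hH_{jh}\max\{v_j,v_h\}=\chi v_j$, where $1\le\chi\le1+\theta$ by \eqref{eq:weight}. The barycentre has first coordinate $m_{jt'}/\chi$ and second coordinate at least $x_{jt'}/\chi$. Since $\Psi(0,\cdot)=0$, Jensen's inequality gives
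\begin{align*}
\sum_hH_{jh}v_h\Psi(m_{ht},x_{ht})&\ge v_jm_{jt'}\Big(2\log m_{jt'}-2\log\chi+\frac{x_{jt'}^2}{\chi^2}\Big)\\
&\ge v_j\Psi(m_{jt'},x_{jt'})-4\theta\,v_jm_{jt'} .
\end{align*}
Summing over $j$ proves \eqref{eq:almost} for $E^+$. The same argument applied to $1-x$ proves it for $E^-$.

\textbf{Step 4: counting.} From the $k+1$ dates at which $i$ alternates, discard those before $9/\delta^2$. There are at most $9/\delta^2+1$ of them. Round each remaining date up to an even number. By \eqref{eq:two}, this moves $i$'s belief by at most $\delta/2$. We are left with at least $k-9/\delta^2-1$ consecutive pairs of dates $2t<2t'$ with $|x_{i,2t'}-x_{i,2t}|\ge\delta$.

For such a pair, the increments $E^+_{t'}-E^+_t$ and $E^-_{t'}-E^-_t$ differ by at least $2\delta$, and neither exceeds $4\theta$. Their sum is therefore at most $8\theta-2\delta=-\delta$. At the start of the first pair, $E^++E^-\le1+8\theta=1+\delta$. By \eqref{eq:E} and \eqref{eq:weight},
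\[
\delta\,(k-9/\delta^2-1)\le1+\delta+4J\log(1+8/\delta).
\]
The stated bound follows because $2+1/\delta\le1/\delta^2$. \hfill\qed

\paragraph{Proof of Proposition \ref{prop:seg}.} (i) Let $V_t(z)=\frac1n\sum_j|x_{jt}-z|$. Since $T^*$ is doubly stochastic, $V_t(z)$ is weakly decreasing in $t$. The sum $V_t(a)+V_t(b)$ lies in $[2\delta,1]$, so $V_t(b)-V_t(a)$ has total variation at most $1-2\delta=2a$. This difference is at least $2\delta\epsilon$ at each of the Left's dates, and at most $-2\delta\epsilon$ at each of the Right's. Hence $4\delta\epsilon k\le2a$, which is the claim because $\rho-1=2\delta/a$.

(ii) Form $k$ communities of $R+1$ voters. In an odd-numbered community, one voter starts at 0 and the rest at 1. In an even-numbered community, one starts at 1 and the rest at 0. Add one further voter at 0, so that the Left leads by one vote. Link all pairs in community $l$ with weight $c_l$. If $c_l$ is small and positive, that community converges to $R/(R+1)>b$ for odd $l$ and to $1/(R+1)<a$ for even $l$. This transfers exactly one firm supporter and reverses the majority. Open the links in turn, and finally join all pairs of voters by sufficiently weak links. The mean initial belief is $(n-1)/(2n)<\frac12$, so the electorate is Left-leaning. \hfill\qed

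\end{document}
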